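# Optimal External and Swap Regret in Linear Bandits Through Response-Based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization with bandit feedback over a convex body in $\mathbb R^d$, against an adversary that adapts to the learner's past play. The minimax regret is $\tilde\Theta(d\sqrt T)$, but the algorithms known to attain it are not efficient on general bodies. To our knowledge, the best bound for a polynomial-time algorithm is the $\tilde O(d^2\sqrt T)$ of Zimmert and Lattimore (COLT '22).

We close this gap with a polynomial-time algorithm whose regret is $\tilde O(d\sqrt T)$ with high probability, given only a linear optimization oracle. We build on Anagnostides, Farina, Fishelson, Luo, and Schneider (COLT '26), who used best responses to avoid optimizing over an intractable set of deviations. We apply the same principle to exploration: a design only has to cover the best responses to certain Gaussian directions. Our algorithm extends to *linear swap regret*, for which it guarantees $\tilde O(d^{3/2}\sqrt T)$ under bandit feedback. We also prove a matching $\Omega(d^{3/2}\sqrt T)$ lower bound.

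## 1 Introduction

In the adversarial linear bandit problem, a learner picks points from a convex body $\mathcal P\subset\mathbb R^d$ over $T$ rounds. In each round it sees only the value of a hidden linear loss at the point it picked. Online routing and payoff-based learning in games are standard examples.

For *pseudo-regret*, where the comparator is fixed before play begins, the problem is well understood. The optimal rate is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012), and it can be attained in polynomial time (Hazan and Karnin, 2016). This guarantee is too weak when the losses react to the learner, as they do in a game. The best comparator then depends on the learner's own randomness, and one needs a bound that holds for all comparators at once.

Such bounds have been much harder to obtain efficiently. Bartlett et al. (2008) gave an inefficient algorithm with $\sqrt T$ regret, and Abernethy and Rakhlin (2009) gave efficient ones for special sets. The first efficient algorithm for general bodies had regret $\tilde O(d^{7/2}\sqrt T)$ (Lee et al., 2020). Zimmert and Lattimore (2022) proved that the minimax regret is $O(d\sqrt{T\log T})$, and obtained $O(d^2\sqrt T\log T)$ in polynomial time. This left open whether the minimax rate can be attained efficiently.

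The obstacle is exploration. A union bound over comparators requires the loss estimate to have small variance at *every* point of $\mathcal P$. Checking this amounts to maximizing a convex quadratic over $\mathcal P$. With oracle access, that problem has no polynomial-time approximation within $o(d/\log d)$ (Brieden et al., 2001).

A similar obstacle arises with full feedback for *linear swap regret* (Gordon et al., 2008), whose comparators are the affine self-maps of $\mathcal P$. Optimizing over these maps is intractable (Daskalakis et al., 2025). Anagnostides et al. (2026a) avoided it by using the response-based approachability of Bernstein and Shimkin (2015). Their algorithm never tests whether a candidate map is valid, because a single best response supplies the one inequality that the analysis needs. We show that this principle also removes the obstacle in exploration.

### 1.1 Our results

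Our first result attains the minimax rate, up to logarithmic factors, in polynomial time.

**Theorem 1.1.** *For every convex body $\mathcal P\subset\mathbb R^d$ given by a linear optimization oracle, there is a polynomial-time bandit algorithm whose regret against any adaptive adversary is $\tilde O(d\sqrt T)$ with high probability.*

The same algorithm handles linear swap regret. We know of no earlier efficient $\mathrm{poly}(d)\sqrt T$ bound for this notion on general bodies under bandit feedback.

**Theorem 1.2.** *In the same setting, there is a polynomial-time bandit algorithm whose linear swap regret is $\tilde O(d^{3/2}\sqrt T)$ with high probability.*

Consequently, players of a multilinear game who observe only their own payoffs reach an $\epsilon$-approximate linear correlated equilibrium in $\tilde O(d^3/\epsilon^2)$ rounds. The dependence on $d$ in Theorem 1.2 cannot be improved.

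**Theorem 1.3.** *For $T=\Omega(d^5)$, there is a polytope $\mathcal P\subset\mathbb R^d$ on which every bandit algorithm has expected linear swap regret $\Omega(d^{3/2}\sqrt T)$ against some oblivious adversary.*

The full-feedback rate is $\Theta(d\sqrt T)$ (Anagnostides et al., 2026a), so bandit feedback costs a factor of $\tilde\Theta(\sqrt d)$.

**Technical approach.** We replace the union bound over comparators with a potential: the support function of the comparator set, smoothed by a Gaussian whose covariance grows with the estimation noise. The learner does not know the noise, so it cannot evaluate this potential. However, the potential's second-order growth is bounded *at every point* by a Gaussian width of $\mathcal P$ (Lemma 3.2). That width depends on $\mathcal P$ only through best responses to Gaussian directions, which the learner can sample. It therefore suffices for the exploration design to cover those responses, and such a design can be found efficiently (Lemma 3.3).

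For swap regret we also need fixed points of maps whose validity we cannot test. Here we use the minimax-and-response step of Anagnostides et al. (2026a) directly (Lemma 3.4). The lower bound adapts their product construction, placing an independent bandit problem behind each vertex that the learner is forced to visit.

## 2 Preliminaries

**Protocol.** In round $t$, the adversary chooses an affine loss $\ell_t:\mathcal P\to[-1,1]$. The learner draws $p_t\in\mathcal P$ and observes $\ell_t(p_t)$. The loss may depend on everything that precedes the draw of $p_t$.

**Regret.** For $0\le k\le d$, let $\Phi_k$ be the set of affine maps $\phi:\mathcal P\to\mathcal P$ that depend only on the first $k$ coordinates of their argument. Define
$$\mathsf{Reg}^k_T=\max_{\phi\in\Phi_k}\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(\phi(p_t))\big).$$
The case $k=0$ is external regret and the case $k=d$ is linear swap regret. We treat all $k$ together and write $\Phi=\Phi_k$.

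**Computational model.** We are given inner and outer balls for $\mathcal P$ and a best-response oracle $b(v)\in\arg\min_{p\in\mathcal P}\langle v,p\rangle$. Polynomial time means $\mathrm{poly}(d,T)$ time after the preprocessing below. As is customary, we treat real arithmetic, Gaussian sampling, and the solution of convex programs (with their multipliers) as exact. The ellipsoid method solves our programs up to an exponentially small error (Grötschel et al., 1988), which we do not track.

**Preconditioning.** In polynomial time one can find affine coordinates in which $B_2\subseteq\mathcal P\subseteq(d+1)\sqrt d\,B_2$ (Grötschel et al., 1988, Section 4.6). After a rotation, this change of coordinates is lower triangular, so it preserves $\Phi$ and the regret.

Put $n=d+1$ and $D=k+1$. We identify $\mathcal P$ with $\{1\}\times\mathcal P\subset\mathbb R^n$, numbering the new coordinate $0$. Losses become vectors $\ell_t\in\mathbb R^n$, and $\|p\|_2\le R:=n^2$ on $\mathcal P$. We write
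$$h(v)=\max_{u\in\mathcal P}\langle v,u\rangle,\qquad \|v\|_*=\max_{u\in\mathcal P}|\langle v,u\rangle|\ge\|v\|_2,\qquad \|u\|_H^2=u^\top Hu.$$

Let $m(p)\in\mathbb R^D$ consist of coordinates $0,\dots,k$ of $p$. A deviation is then a matrix $M\in\mathbb R^{n\times D}$ acting by $p\mapsto Mm(p)$. Evaluating it at $e_0$ and at $e_0+e_i$ shows that $\Phi$ lies in
$$\mathcal C_0=\{M:\ \text{row }0\text{ of }M\text{ is }e_0^\top,\ \|M\|_F\le R'\},\qquad R':=2n^3.$$
We write $v\otimes m=vm^\top$, so that $\langle v\otimes m,M\rangle=\langle v,Mm\rangle$. When discussing covariances we view such matrices as vectors in $\mathbb R^{nD}$.

**Parameters.** Fix $T\ge2$ and $\delta\in(0,1/2]$, and set
$$L=2\ln T+4,\quad \Lambda=\ln\frac1\delta,\quad \beta=\sqrt{\frac{DL^{3/2}+\Lambda}{T}},\quad \gamma=n\beta,\quad V_0=\frac{I}{nD\,R'^2}.$$
Our goal is regret $O(n\beta T)$. This is trivial if $\gamma>1/2$, so we assume $\gamma\le1/2$. Then $\beta\le1/4$, both $n$ and $1/\beta$ are at most $\sqrt T$, and $\Lambda\le T$. All exponents in $T^{O(1)}$ are absolute constants.

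## 3 Efficient exploration via best responses

This section develops the three components of the algorithm. Proofs are in Appendix B.

### 3.1 Reducing variance control to a Gaussian width

For a closed convex set $\mathcal C$ with $\Phi\subseteq\mathcal C\subseteq\mathcal C_0$ and a covariance $V\succeq V_0$, define
$$F_{\mathcal C}(Y)=\max_{M\in\mathcal C}\Big\{\langle Y,M\rangle-\frac{\|M\|_F^2}{2R'^2}\Big\},\qquad \Psi_{\mathcal C,V}(U)=\mathbb E_{Z\sim N(0,V)}F_{\mathcal C}(U+Z).$$
Both functions are convex and differentiable. The gradient $\nabla F_{\mathcal C}(Y)$ is the maximizer, namely the Euclidean projection of $R'^2Y$ onto $\mathcal C$. The potential $\Psi$ does not increase when $\mathcal C$ shrinks. The choice of $V_0$ and Jensen's inequality give
$$\Psi_{\mathcal C,V_0}(0)\le1,\qquad \Psi_{\mathcal C,V}(U)\ge\max_{M\in\Phi}\langle U,M\rangle-\tfrac12. \tag{1}$$

Suppose the learner wants to play $x$ on average, and let $m=m(x)$. It samples from a finitely supported distribution $q$ on $\mathcal P$, called a *design*. With $G\sim N(0,V^{-1})$, we associate to $q$ the quantities
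$$H=\big(\mathbb E_{a\sim q}\,aa^\top\big)^{-1},\qquad \zeta=HGm,\qquad \rho=\mathbb E\|\zeta\|_{H^{-1}}^2.$$
Let $\Delta$ be the positive semidefinite operator $Y\mapsto HYmm^\top$. Then $\rho=\mathrm{tr}(V^{-1}\Delta)$.

**Definition 3.1.** A design $q$ and a vector $W\in\mathbb R^n$ are *certified for $(x,V)$* if the following hold.

- **(D1)** $|\langle v,\mathbb E_q a-x\rangle|\le4\gamma\|v\|_*$ for all $v$.
- **(D2)** $0\le\langle W,u\rangle\le2/\beta$ for all $u\in\mathcal P$, and $\langle W,x\rangle\le3n$.
- **(D3)** $\|u\|_H^2\le n\langle W,u\rangle$ for all $u\in\mathcal P$, and $\|Ha\|_*\le2/\beta$ for all $a$ in the support of $q$.
- **(D4)** $\mathbb E\,h(\zeta-\beta W)\le\rho/(4\beta)$.

An ideal design would satisfy $\|u\|_H^2\le\langle W,u\rangle$ on all of $\mathcal P$. Condition (D3) is weaker by a factor of $n$. We can afford this because we apply it to only two martingales. Uniformity over comparators comes from (D4), through the next lemma.

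Call $v\in\mathbb R^n$ *short* if $\|v\otimes m\|_{V^{-1}}^2\le1/(2L)$.

**Lemma 3.2.** *Suppose that $Mm\in\mathcal P$ for all $M\in\mathcal C$. Fix any $U$, write $\Psi=\Psi_{\mathcal C,V}$, and set*
$$\bar u=\nabla\Psi(U)\,m\in\mathcal P,\qquad B(v)=\Psi(U+v\otimes m)-\Psi(U)-\langle v,\bar u\rangle.$$

*(a) For any $v$ and $\xi=v\otimes m$, we have $\Psi_{\mathcal C,V+2L\xi\xi^\top}(U)\le\Psi(U)+\sqrt{2L}\,\|v\|_*$.*

*(b) If $v$ is short and $0\le\langle v,u\rangle\le8/\beta$ on $\mathcal P$, then $\Psi(U+v\otimes m)\le\Psi(U)+3\langle v,\bar u\rangle+1/T$.*

*Suppose in addition that $(q,W)$ is certified for $(x,V)$.*

*(c) $\Psi_{\mathcal C,V+\Delta}\big(U-\tfrac12\beta W\otimes m\big)\le\Psi(U)+\rho/\beta$.*

*(d) Let $v$ be a random vector that is always short, with $\|v\|_*\le8/\beta$ and $\mathbb E\,vv^\top\preceq cH$. Then $0\le B(v)\le16/\beta$ and*
$$\mathbb E\,B(v)\le c\big(\rho/\beta+3\beta\langle W,\bar u\rangle\big)+1/T.$$

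The certificate does not involve $U$ or $\mathcal C$. The lemma therefore applies even when $U$ is unknown to the learner and $\mathcal C$ is the intractable set $\Phi$.

### 3.2 Response-based designs

Write $w=(w_0,w')$ for $w\in\mathbb R^n$. For a finite set $S\subset\mathcal P$, consider the concave program
$$\begin{aligned}\max_{H\succ0,\;w}\quad&\ln\det H-(1-\gamma)\langle w,x\rangle-\gamma h(w)-\tfrac{\gamma\beta}{2}\|w'\|_2^2\\ \text{subject to}\quad&\|u\|_H^2\le\langle w,u\rangle\quad\text{for all }u\in S.\end{aligned}\tag{2}$$
Its Lagrange multipliers form a design on $S$ whose mean is close to $x$. Call $u\in\mathcal P$ *covered* if $\|u\|_H^2\le\langle w,u\rangle+1$. Algorithm 1 tests only best responses for coverage, so it may stop while some points of $\mathcal P$ are still uncovered.

> **Algorithm 1: Response-based design for $(x,V)$**
>
> 1. Set $S\leftarrow\{x\}\cup\{e_0\pm e_i:1\le i\le d\}$.
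> 2. Solve (2), obtaining $(H,w)$ and multipliers $q$.
> 3. Compute $b(w-sHa/\|a\|_H)$ for every $a\in S$ and every integer $s$ with $|s|\le\lceil2R\sqrt{d/\beta}\,\rceil$.
> 4. Compute $b(\beta w-\zeta)$ for $T^{O(1)}$ independent samples of $\zeta$.
> 5. If one of these responses is not covered, add it to $S$ and go to step 2. Otherwise return $q$ and $W=w+2e_0$.

**Lemma 3.3.** *Algorithm 1 stops after $T^{O(1)}$ iterations. Its output always satisfies (D1)–(D3), and it satisfies (D4) except with probability $T^{O(1)}e^{-T}\delta$.*

### 3.3 Response-based fixed points

Following Gordon et al. (2008), the learner should choose $x$ to be a fixed point of the deviation $\nabla\Psi(U)$. Since we cannot project onto $\Phi$, we use outer approximations, as Daskalakis et al. (2025) do. Ours consist of $\mathcal C_0$ together with finitely many constraints of the form $Mm(p)\in\mathcal P$. Projection onto such a set is a tractable convex program.

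A map in such a set may have no fixed point in $\mathcal P$. In that case, the response to a minimax loss is a point at which the map is invalid.

Let $\epsilon_1=1/(7RT)$. To *estimate* $\nabla\Psi_{\mathcal C,V}(U)$, we average $T^{O(1)}$ independent samples of $\nabla F_{\mathcal C}(U+Z)$. The estimate lies in $\mathcal C$. By Hoeffding's inequality, its Frobenius error is at most $\epsilon_1$ except with probability $e^{-T}\delta$.

> **Algorithm 2: Response-based fixed point for $(U,V,\mathcal C)$**
>
> 1. Let $\hat M$ be an estimate of $\nabla\Psi_{\mathcal C,V}(U)$.
> 2. Compute a saddle point $(x,\ell^*)$ of $\min_{p\in\mathcal P}\max_{\|\ell\|_2\le1}\langle\ell,\,p-\hat Mm(p)\rangle$.
> 3. Set $\mathcal C'\leftarrow\{M\in\mathcal C:\ Mm(x)\in\mathcal P,\ Mm(b(\ell^*))\in\mathcal P\}$.
> 4. Let $\hat M'$ be an estimate of $\nabla\Psi_{\mathcal C',V}(U)$.
> 5. If $\|\hat M'-\hat M\|_F\le3\epsilon_1$, return $(x,\mathcal C')$. Otherwise set $\mathcal C\leftarrow\mathcal C'$ and go to step 1.

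**Lemma 3.4.** *Suppose that $\|U\|_F$ and $\mathrm{tr}\,V$ are $T^{O(1)}$ and that all estimates are accurate. Then Algorithm 2 stops after $T^{O(1)}$ iterations. Its output satisfies $\Phi\subseteq\mathcal C'\subseteq\mathcal C$, has $Mm(x)\in\mathcal P$ for all $M\in\mathcal C'$, and obeys*
$$\|\nabla\Psi_{\mathcal C',V}(U)\,m(x)-x\|_2\le1/T.$$

## 4 Optimal regret against adaptive adversaries

Algorithm 3 combines these components. It uses the standard unbiased loss estimate, corrected by a linear bonus proportional to $W$.

> **Algorithm 3: Bandit learning with response-based exploration**
>
> Initialize $U\leftarrow0$, $V\leftarrow V_0$, $\mathcal C\leftarrow\mathcal C_0$. For $t=1,\dots,T$:
>
> 1. Update $(x,\mathcal C)$ by Algorithm 2, and set $m\leftarrow m(x)$.
> 2. Compute $(q,W)$ and the associated $H$ and $\Delta$ by Algorithm 1.
> 3. If some $v\in\{15\beta W\}\cup\{2Ha:a\in\mathrm{supp}\,q\}$ is not short, *inflate* by setting $V\leftarrow V+2L(v\otimes m)(v\otimes m)^\top$, and go to step 1.
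> 4. **Play** $p_t\sim q$, **observe** $\langle\ell_t,p_t\rangle$, and set $\hat\ell_t\leftarrow\langle\ell_t,p_t\rangle Hp_t$.
> 5. Update $U\leftarrow U+(7\beta W-\hat\ell_t)\otimes m$ and $V\leftarrow V+\Delta$.

A subscript $t$ denotes the value of a quantity at step 4 of round $t$, except that $U_t$ is the value after step 5. We first bound the growth of $V$.

**Lemma 4.1.** *The total number of inflations and the sum $\sum_t\rho_t$ are both $O(nDL)$. Throughout the run, $\|U\|_F$ and $\mathrm{tr}\,V$ are $T^{O(1)}$.*

By Lemmas 3.3, 3.4 and 4.1, the run makes $T^{O(1)}$ estimates and tests before the first sampling failure, if there is one. A failure therefore has probability $T^{O(1)}e^{-T}\delta=O(\delta)$. To make the running time polynomial in the worst case, the learner plays arbitrarily once it exceeds the iteration bounds.

Define the estimation noise, net of the bonus, by
$$N_t=\sum_{s\le t}(\hat\ell_s-\ell_s-7\beta W_s)\otimes m_s.$$
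Then $U_T+N_T=-\sum_t\ell_t\otimes m_t$. We apply Lemma 3.2 separately to the hidden term $N_T$ and the known term $U_T$.

**Lemma 4.2.** *With probability $1-O(\delta)$, $\ \max_{M\in\Phi}\langle N_T,M\rangle\le O(n\beta T)$.*

**Lemma 4.3.** *With probability $1-O(\delta)$, $\ \max_{M\in\Phi}\langle U_T,M\rangle\le-\sum_t\langle\ell_t,x_t\rangle+O(n\beta T)$.*

Adding the two bounds controls the regret of the points $x_t$. A concentration argument transfers this to the points actually played.

**Theorem 4.4.** *For every $0\le k\le d$, there is a polynomial-time bandit algorithm that, against any adaptive adversary, guarantees with probability at least $1-\delta$ that*
$$\mathsf{Reg}^k_T\le O\Big(d\sqrt{T\big((k+1)\ln^{3/2}T+\ln(1/\delta)\big)}\Big).$$

Theorems 1.1 and 1.2 are the cases $k=0$ and $k=d$.

## 5 A matching lower bound

Theorem 4.4 is tight up to logarithmic factors for every $k$. For $k=0$ this is due to Dani et al. (2007).

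**Theorem 5.1.** *Let $0\le k\le d$ and $T\ge d^2(k+1)^3$. There is a polytope $\mathcal P\subset\mathbb R^d$ on which every bandit algorithm has $\mathbb E\,\mathsf{Reg}^k_T=\Omega\big(d\sqrt{(k+1)T}\big)$ against some randomized oblivious adversary.*

**The setup.** Let
$$K=\min\{k,\lfloor d/2\rfloor\}+1,\quad r=d-K+1,\quad \tau=\lfloor T/K\rfloor,\quad \epsilon=\frac1{32\pi\sqrt\tau},\quad \Gamma=\epsilon rK\tau.$$
Then $K\ge(k+1)/2$, $r\ge d/2$ and $\tau\ge d^2K^2$. It follows that $\Gamma=\Omega\big(d\sqrt{(k+1)T}\big)$ and $2\Gamma\le\tau/48$.

The body $\mathcal P$ is the product of a simplex with $K$ vertices, placed in the first $K-1$ coordinates, and the cube $[-1,1]^r$. We write its points as $(x,y)$, with $x$ in barycentric coordinates.

The first $K\tau$ rounds form $K$ periods of length $\tau$. In period $j$ the loss is
$$\ell_t(x,y)=\frac14\Big(\sum_{i<j}x_i+\frac12\sum_{i>j}x_i\Big)+\epsilon\langle\sigma^j,y\rangle+z_t.$$
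Here $\sigma^1,\dots,\sigma^K$ are uniform in $\{\pm1\}^r$, each $z_t$ has density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$, and all are independent. The losses lie in $[-1,1]$.

Adversary $\mathcal A_J$ plays these losses through period $J$ and plays zero afterward. Let $X_{j,i}$ be the expected sum of $x_{t,i}$ over period $j$. It is the same under every $\mathcal A_J$ with $J\ge j$.

**Forcing movement.** The first term of the loss is the device of Anagnostides et al. (2026a). It makes a learner with low regret favor vertex $j$ in period $j$.

**Lemma 5.2.** *Either $\mathbb E\,\mathsf{Reg}^k_T\ge\Gamma$ against some $\mathcal A_J$, or $\sum_jX_{j,j}\ge K\tau/4$.*

**Exploiting movement.** In the second case, a deviation can use $x$ to infer the period and then play $-\sigma^j$. The learner cannot do the same, because $\tau$ bandit observations reveal little about any coordinate of $\sigma^j$.

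**Lemma 5.3.** *Against $\mathcal A_K$, $\ \mathbb E\,\mathsf{Reg}^k_T\ge\epsilon r\big(\sum_jX_{j,j}-K\tau/8\big)$.*

In either case some adversary forces expected regret at least $\Gamma/8$, which proves Theorem 5.1.

## 6 Conclusions and future research

We showed that optimal regret against adaptive adversaries needs an exploration design that covers only certain best responses. This gives polynomial-time algorithms with the minimax dependence on the dimension for external and linear swap regret.

A factor of $\ln^{3/4}T$ remains between our upper and lower bounds. The running time is a polynomial of large degree, and it would be useful to reduce it to $\mathrm{poly}(d,\log T)$ per round. Our analysis also does not cover nonlinear deviations, whose expected loss depends on more than the mean of the design.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
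- J. Abernethy, A. Rakhlin. Beating the adaptive bandit with high probability. COLT 2009.
- I. Anagnostides, G. Farina, M. Fishelson, H. Luo, J. Schneider. Swap regret minimization through response-based approachability. COLT 2026a. arXiv:2602.06264.
- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026b.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT 2008.
- A. Bernstein, N. Shimkin. Response-based approachability with applications to generalized no-regret problems. JMLR, 2015.
- A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
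- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT 2012.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS 2007.
- C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. STOC 2025.
- G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML 2008.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.
- S. Ito. A tight lower bound and efficient reduction for swap regret. NeurIPS 2020.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS 2020.
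- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- A. Kontogiannis, V. Pollatos, P. Mertikopoulos, I. Panageas. Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087, 2026.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS 2020.
- V. Pollatos, A. Marchesi. Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081, 2026.
- O. Shamir. On the complexity of bandit linear optimization. COLT 2015.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS 2021.
- J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT 2022.

## A Further related work

Biasing loss estimates to obtain high-probability bounds goes back to Auer et al. (2002). Using a linear upper bound on the variance as the bias follows Abernethy and Rakhlin (2009) and Zimmert and Lattimore (2022). Program (2) is a variant of the log-determinant design of Kiefer and Wolfowitz (1960), with a constraint on the mean.

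Our potential is that of follow-the-perturbed-leader (Kalai and Vempala, 2005), in the smoothing form of Abernethy et al. (2014). In *stochastic* bandits, Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) replaced union bounds by Gaussian widths computed with an optimization oracle. Their designs are fixed within each phase. Ours change in every round under the adversary's influence, which is why (D4) involves the accumulated covariance $V$. The cube instance in Section 5 follows the lower bounds of Dani et al. (2007) and Shamir (2015).

Bandit swap regret on the simplex was studied by Blum and Mansour (2007) and Ito (2020). Kontogiannis et al. (2026) consider full swap regret in combinatorial bandits. For that stronger notion, no bound of the form $\mathrm{poly}(d)\,T^{1-c}$ holds on general bodies, even with full feedback (Anagnostides et al., 2026b). Pollatos and Marchesi (2026) study faster rates for linear swap regret in self-play.

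## B Omitted proofs

**Proof of Lemma 3.2.** Write $F=F_{\mathcal C}$. Since $Mm\in\mathcal P$ on $\mathcal C$,
$$F(Y+v\otimes m)\le F(Y)+h(v)\quad\text{for all }Y,v.\tag{3}$$
Let $Z\sim N(0,V)$, and realize $G$ as $V^{-1}Z$.

*Part (a).* If $g$ is an independent standard Gaussian, then $Z+\sqrt{2L}\,g\,\xi$ has covariance $V+2L\xi\xi^\top$. Apply (3) and $\mathbb E|g|\le1$.

*Part (c).* The Gaussian $Z+\frac12\Delta V^{-1}Z=Z+\frac12\zeta\otimes m$ has covariance
$$V+\Delta+\tfrac14\Delta V^{-1}\Delta\succeq V+\Delta.$$
By Jensen's inequality, a larger covariance can only increase the expectation of a convex function. Hence (3) and (D4) give
$$\Psi_{\mathcal C,V+\Delta}\big(U-\tfrac12\beta W\otimes m\big)\le\mathbb E\,F\big(U+Z+\tfrac12(\zeta-\beta W)\otimes m\big)\le\Psi(U)+\frac{\rho}{8\beta}.$$

*A one-dimensional reduction.* Fix $v\ne0$, and put $\xi=v\otimes m$, $\sigma=\|\xi\|_{V^{-1}}$ and $g=\langle\xi,G\rangle/\sigma$. Then $g$ is a standard Gaussian, and $Z^\perp=Z-g\xi/\sigma$ is independent of it. Define
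$$f(s)=\mathbb E\,\langle\xi,\nabla F(U+Z^\perp+s\xi/\sigma)\rangle.$$
This function is continuous, nondecreasing by convexity, and bounded in absolute value by $\|v\|_*$. With $u_Z=\nabla F(U+Z)\,m\in\mathcal P$, we have
$$\mathbb Ef(g)=\langle v,\bar u\rangle,\qquad \sigma\,\mathbb E[gf(g)]=\mathbb E\big[\langle v,Gm\rangle\langle v,u_Z\rangle\big]=:A(v).$$
Since $f$ is nondecreasing, the quadratic form $A$ is positive semidefinite. Convexity also gives
$$\Psi(U+\xi)-\Psi(U)\le\langle\xi,\nabla\Psi(U+\xi)\rangle=\mathbb Ef(g+\sigma).\tag{4}$$

Now let $v$ be short, so that $\sigma^2\le1/(2L)$, and let $\varphi$ be the standard Gaussian density. We use two elementary facts:
$$\varphi(s')\le e\,\varphi(s)\quad\text{if }s\le1/\sigma\text{ and }s'\in[s-\sigma,s];\qquad \Pr[g\ge1/\sigma-\sigma]\le e^{1-L}\le\frac{\beta}{16T}.\tag{5}$$

*Part (b).* Here $0\le f\le8/\beta$. Split $\mathbb Ef(g+\sigma)=\int f(s)\varphi(s-\sigma)\,ds$ at $s=1/\sigma$. By (5), it is at most $e\,\mathbb Ef(g)+1/T$. Now apply (4).

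*Part (d).* Convexity and (3) give $0\le B(v)\le2\|v\|_*$. For a fixed $v$, inequalities (4) and (5) yield
$$B(v)\le\mathbb E[f(g+\sigma)-f(g)]=\int\Pr[s-\sigma\le g<s]\,df(s)\le e\sigma\int\varphi\,df+\frac1T=e\,A(v)+\frac1T.$$
We used that $df$ has total mass at most $16/\beta$, and that $\int\varphi\,df=\mathbb E[gf(g)]$.

Since $A$ is positive semidefinite and $\mathbb E\,vv^\top\preceq cH$, averaging over $v$ gives $\mathbb E\,A(v)\le c\,\mathbb E\langle HGm,u_Z\rangle$. Finally, $u_Z$ lies in $\mathcal P$ and has mean $\bar u$, so (D4) gives
$$\mathbb E\langle\zeta,u_Z\rangle\le\mathbb E\,h(\zeta-\beta W)+\beta\langle W,\bar u\rangle\le\frac{\rho}{4\beta}+\beta\langle W,\bar u\rangle.\qquad\blacksquare$$

**Proof of Lemma 3.3.** *The program.* For a feasible pair $(H,w)$ we have $\langle w,x\rangle\ge0$. Summing the constraints for the points $e_0\pm e_i$ gives $\mathrm{tr}\,H\le dw_0$. Also, $h(w)\ge w_0+\|w'\|_2\ge\|w\|_2$. The objective is therefore at most $n\ln w_0-\gamma\|w\|_2$, and the maximum is attained.

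The pair $(I/(2R^2),e_0)$ is strictly feasible for every $S$. Hence there are multipliers $q_u\ge0$ and a point $p\in\mathcal P$ with $\langle w,p\rangle=h(w)$ such that
$$H^{-1}=\sum_{u\in S}q_u\,uu^\top,\qquad \sum_{u\in S}q_u\,u=(1-\gamma)x+\gamma p+\gamma\beta\,(0,w').\tag{6}$$
Coordinate $0$ of the second identity shows that $q$ is a distribution. Complementary slackness gives
$$n=\sum_uq_u\|u\|_H^2=(1-\gamma)\langle w,x\rangle+\gamma h(w)+\gamma\beta\|w'\|_2^2.\tag{7}$$
All three terms on the right are nonnegative. Therefore
$$\langle w,x\rangle\le2n,\qquad \|w\|_2\le h(w)\le1/\beta,\qquad H\preceq(d/\beta)I.\tag{8}$$

*Termination.* Consider the optimizers of two consecutive iterations. The first violates the new constraint by more than $1$, so they are at distance at least $T^{-O(1)}$.

By (7), $w_0$ is a $T^{O(1)}$-Lipschitz function of $w'$ on the region (8), and this function does not depend on $S$. So the two pairs $(H,w')$ are also at distance at least $T^{-O(1)}$.

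On the region (8), the objective is strongly concave in $(H,w')$ with modulus $\min\{(\beta/d)^2,\gamma\beta\}$. The optimal value thus drops by at least $T^{-O(1)}$ per iteration. It always lies between $-n\ln(2R^2)-1$ and $n\ln(1/\beta)$, so there are $T^{O(1)}$ iterations.

*Condition (D1).* By (8), the point $p'=e_0+\beta(0,w')$ lies in $\mathcal P$. By (6), $\mathbb E_qa-x=\gamma(p-x)+\gamma(p'-e_0)$, which gives (D1).

*Conditions (D2) and (D3).* Fix $a\in S$ and $u\in\mathcal P$, and let $z=a^\top Hu/\|a\|_H$. Then $|z|\le\|u\|_H\le R\sqrt{d/\beta}$. Let $s$ be an integer nearest to $2z$, and let $u'$ be the response computed for $(a,s)$ in step 3. Since $u'$ is a best response and is covered,
$$sz-\langle w,u\rangle\le|s|\,\|u'\|_H-\langle w,u'\rangle\le|s|\,\|u'\|_H-\|u'\|_H^2+1\le s^2/4+1.$$
Also $sz-s^2/4\ge z^2-1/16$, so $z^2\le\langle w,u\rangle+2$. In other words,
$$(a^\top Hu)^2\le\|a\|_H^2\,\langle W,u\rangle.\tag{9}$$
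In particular $\langle W,u\rangle\ge0$, and the rest of (D2) follows from (8).

Averaging (9) over $a\sim q$ gives $\|u\|_H^2\le n\langle W,u\rangle$. Since $\|a\|_H^2\le\langle w,a\rangle\le1/\beta$, inequality (9) also gives $\|Ha\|_*\le2/\beta$.

*Condition (D4).* The maximum defining $h(\zeta-\beta W)$ is attained at $u=b(\beta w-\zeta)$. If this response is covered, then
$$h(\zeta-\beta W)\le\|\zeta\|_{H^{-1}}\|u\|_H-\beta\|u\|_H^2-\beta\le\frac{\|\zeta\|_{H^{-1}}^2}{4\beta}-\beta.$$
Otherwise, (D2) gives $h(\zeta-\beta W)\le R\|\zeta\|_2$. Let $\alpha$ be the probability of the second case. By Cauchy–Schwarz,
$$\mathbb E\,h(\zeta-\beta W)\le\frac{\rho}{4\beta}-(1-\alpha)\beta+R\sqrt{\alpha\,\mathbb E\|\zeta\|_2^2}.$$
By (8) and $V\succeq V_0$, we have $\mathbb E\|\zeta\|_2^2\le T^{O(1)}$. So (D4) holds whenever $\alpha\le T^{-c}$, for a suitable constant $c$.

Take $\lceil2T^{c+1}\rceil$ samples in step 4. An iteration with $\alpha>T^{-c}$ then passes the test with probability at most $e^{-2T}\le e^{-T}\delta$. A union bound over the iterations completes the proof. $\blacksquare$

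**Proof of Lemma 3.4.** Every added constraint holds on $\Phi$, which gives the inclusions. Step 3 ensures that $Mm(x)\in\mathcal P$ on $\mathcal C'$.

For $\mathcal C'\subseteq\mathcal C$, the Pythagorean inequality for projections gives
$$F_{\mathcal C}(Y)-F_{\mathcal C'}(Y)\ge\frac{\|\nabla F_{\mathcal C}(Y)-\nabla F_{\mathcal C'}(Y)\|_F^2}{2R'^2}.$$
By Jensen's inequality the same holds for $\Psi$. In an iteration that does not stop, the true gradients differ by more than $\epsilon_1$. Hence $\Psi_{\mathcal C,V}(U)$ drops by at least $\epsilon_1^2/(2R'^2)$. Its absolute value is $T^{O(1)}$, which bounds the number of iterations.

In the last iteration, put $b^*=b(\ell^*)$. The value of the game is $\|x-\hat Mm(x)\|_2$, and $\ell^*$ guarantees this value against $b^*$. Therefore
$$\|x-\hat Mm(x)\|_2\le\langle\ell^*,b^*-\hat Mm(b^*)\rangle\le\langle\ell^*,b^*-\hat M'm(b^*)\rangle+3\epsilon_1R\le3\epsilon_1R.$$
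The last step holds because $\hat M'm(b^*)\in\mathcal P$ and $b^*$ minimizes $\ell^*$ over $\mathcal P$. Since $\|\nabla\Psi_{\mathcal C',V}(U)-\hat M\|_F\le4\epsilon_1$, the error in the statement is at most $7\epsilon_1R=1/T$. $\blacksquare$

**Proof of Lemma 4.1.** By (D2) and (D3), every vector tested in step 3 of Algorithm 3 satisfies $\|v\|_2\le\|v\|_*\le8/\beta$. Together with (8), this shows that $\mathrm{tr}\,V\le(j+T)\,T^{O(1)}$ after $j$ inflations.

Each inflation at least doubles $\det V$. At step 4 all tested vectors are short, so
$$\rho_t=\mathbb E_{a\sim q_t}\|H_ta\otimes m_t\|_{V_t^{-1}}^2\le1.$$
Step 5 therefore raises $\ln\det V$ by at least $\ln(1+\rho_t)\ge\rho_t/2$. At every point of the run,
$$j\ln2+\tfrac12\sum_t\rho_t\le\ln\frac{\det V}{\det V_0}\le nD\ln\big((j+T)\,T^{O(1)}\big).$$
As $nD\le T$, both $j$ and $\sum_t\rho_t$ are $O(nDL)$. Each increment of $U$ has norm $O(R/\beta)$, which bounds $\|U\|_F$. $\blacksquare$

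**Common estimates for Lemmas 4.2 and 4.3.** Let $\mathbb E_t$ condition on everything before the draw of $p_t$, including $\ell_t$. This information determines whether a sampling failure has occurred. We set all martingale increments to zero after the first failure, and work on the event that none occurs.

The estimate satisfies
$$\mathbb E_t\hat\ell_t=\ell_t,\qquad \mathbb E_t\hat\ell_t\hat\ell_t^\top\preceq H_t,\qquad \|\hat\ell_t\|_*\le2/\beta.$$
Both $\hat\ell_t-\ell_t$ and $-2\hat\ell_t$ lie in the convex hull of the vectors $\pm2H_ta$ with $a\in\mathrm{supp}\,q_t$, so both are short.

For an adapted sequence with $|X_t|\le1/\eta$, with probability at least $1-\delta$,
$$\sum_tX_t\le\sum_t\big(\mathbb E_tX_t+\eta\,\mathbb E_tX_t^2\big)+\Lambda/\eta.$$
This follows from $e^s\le1+s+s^2$ for $|s|\le1$ and Markov's inequality.

We use it in two ways. First, take points $u_t\in\mathcal P$ determined before the draw of $p_t$, and a fixed sign. With $\eta=\beta/(2n)$, condition (D3) gives
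$$\pm\sum_t\langle\hat\ell_t-\ell_t,u_t\rangle\le\frac\beta2\sum_t\langle W_t,u_t\rangle+\frac{2n\Lambda}{\beta}.\tag{10}$$
Second, for adapted $B_t\in[0,16/\beta]$, the choice $\eta=\beta/16$ gives
$$\sum_tB_t\le2\sum_t\mathbb E_tB_t+\frac{16\Lambda}{\beta}.\tag{11}$$

At each inflation, $Mm\in\mathcal P$ holds both on $\Phi$ and on the current $\mathcal C$. By Lemmas 3.2(a) and 4.1, all inflations together raise either potential by $O(nDL^{3/2}/\beta)$. By the choice of $\beta$,
$$\frac{nDL^{3/2}}{\beta}+\frac{n\Lambda}{\beta}+\sum_t\frac{\rho_t}{\beta}=O(n\beta T).\tag{12}$$

**Proof of Lemma 4.2.** In round $t$, write $\Psi=\Psi_{\Phi,V_t}$ and set
$$N'=N_{t-1}-\tfrac{13}2\beta W_t\otimes m_t,\qquad u_t=\nabla\Psi(N')\,m_t,\qquad v_t=\hat\ell_t-\ell_t.$$
Let $B_t$ be the quantity $B(v_t)$ of Lemma 3.2 at the point $N'$. Convexity gives $\Psi(N')\le\Psi(N_{t-1})-\frac{13}2\beta\langle W_t,u_t\rangle$. By Lemma 3.2(c),
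$$\begin{aligned}\Psi_{\Phi,V_t+\Delta_t}(N_t)&\le\Psi(N'+v_t\otimes m_t)+\rho_t/\beta\\&\le\Psi(N_{t-1})-\tfrac{13}2\beta\langle W_t,u_t\rangle+\langle v_t,u_t\rangle+B_t+\rho_t/\beta.\end{aligned}$$
Sum over $t$, and apply (10), (11), and Lemma 3.2(d) with $c=1$. The total coefficient of $\beta\langle W_t,u_t\rangle$ is $-\frac{13}2+\frac12+6=0$.

By (12), the remaining terms and the inflations contribute $O(n\beta T)$. The claim follows from (1). $\blacksquare$

**Proof of Lemma 4.3.** In round $t$, write $\Psi=\Psi_{\mathcal C_t,V_t}$ and $u_t=\nabla\Psi(U_{t-1})\,m_t$. Lemma 3.4 gives $\|u_t-x_t\|_2\le1/T$. With (D2), this implies
$$\langle W_t,u_t\rangle\le4n,\qquad \langle\ell_t,u_t\rangle\ge\langle\ell_t,x_t\rangle-1/T.$$
Let $B_t$ be the quantity $B(-2\hat\ell_t)$ at the point $U_{t-1}$. Applying Lemma 3.2(c), then convexity, then Lemma 3.2(b),
$$\begin{aligned}\Psi_{\mathcal C_t,V_t+\Delta_t}(U_t)&\le\Psi\big(U_{t-1}+(\tfrac{15}2\beta W_t-\hat\ell_t)\otimes m_t\big)+\rho_t/\beta\\&\le\tfrac12\Psi(U_{t-1}+15\beta W_t\otimes m_t)+\tfrac12\Psi(U_{t-1}-2\hat\ell_t\otimes m_t)+\rho_t/\beta\\&\le\Psi(U_{t-1})+90n\beta+1/T-\langle\hat\ell_t,u_t\rangle+\tfrac12B_t+\rho_t/\beta.\end{aligned}$$
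Shrinking $\mathcal C$ does not increase the potential, so these inequalities telescope up to the cost of the inflations.

By (11), (12), and Lemma 3.2(d) with $c=4$, we have $\sum_tB_t=O(n\beta T)$. By (10),
$$-\sum_t\langle\hat\ell_t,u_t\rangle\le-\sum_t\langle\ell_t,x_t\rangle+O(n\beta T).$$
The claim follows from (1) and (12). $\blacksquare$

**Proof of Theorem 4.4.** For $M\in\Phi$, let $r_t^M(p)=\langle\ell_t,p-Mm(p)\rangle$. This function is linear in $p$ and has absolute value at most $2$ on $\mathcal P$. Adding Lemmas 4.2 and 4.3 gives
$$\max_{M\in\Phi}\sum_tr_t^M(x_t)\le O(n\beta T).$$
By (D1), $\mathbb E_t\,r_t^M(p_t)\le r_t^M(x_t)+8\gamma$.

The set $\Phi$ has a $1/(RT)$-net of size $T^{O(nD)}$ in Frobenius norm. Azuma's inequality and a union bound over this net show that, with probability at least $1-\delta$,
$$\max_{M\in\Phi}\sum_t\big(r_t^M(p_t)-\mathbb E_t\,r_t^M(p_t)\big)\le O\big(\sqrt{T(nDL+\Lambda)}\big)\le O(n\beta T).$$
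So $\mathsf{Reg}^k_T\le O(n\beta T)$ with probability $1-O(\delta)$. Dividing $\delta$ by a constant gives the statement.

For the running time, Lemmas 3.3, 3.4 and 4.1 show that the algorithm draws $T^{O(1)}$ samples, makes $T^{O(1)}$ oracle calls, and solves $T^{O(1)}$ convex programs of size $T^{O(1)}$. $\blacksquare$

**Proof of Lemma 5.2.** Suppose the expected regret is below $\Gamma$ against every $\mathcal A_J$. Consider a deviation $(x,y)\mapsto(\psi(x),0)$, where $\psi$ is an affine self-map of the simplex. It belongs to $\Phi_k$. The cube term contributes at least $-\Gamma$ to its regret. So the expected contribution of the simplex term is at most $2\Gamma\le\tau/48$.

Against $\mathcal A_J$, let $\psi$ move the mass of all vertices $i>J$ to vertex $J$. Before period $J$, these vertices all have the same loss. The simplex term therefore contributes $\frac18\sum_{i>J}X_{J,i}$, and so $\sum_{i>J}X_{J,i}\le\tau/6$.

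Against $\mathcal A_K$, let $\psi$ send every point to vertex $K$, whose simplex loss is at most $1/8$ per round. This gives
$$\frac14\sum_j\sum_{i<j}X_{j,i}-\frac{K\tau}8\le\frac\tau{48}.$$
Since $\sum_{i,j}X_{j,i}=K\tau$, the two bounds imply
$$\sum_jX_{j,j}\ge K\tau-\frac{K\tau}6-\frac{K\tau}2-\frac\tau{12}\ge\frac{K\tau}4.\qquad\blacksquare$$

**Proof of Lemma 5.3.** The map $(x,y)\mapsto(x,-\sum_ix_i\sigma^i)$ belongs to $\Phi_k$. In a round $t$ of period $j$, its regret is
$$\epsilon r\,x_{t,j}+\epsilon\langle\sigma^j,\tilde y_t\rangle,\qquad\text{where }\ \tilde y_t=y_t+\sum_{i\ne j}x_{t,i}\sigma^i\in[-2,2]^r.$$
It suffices to show that $\mathbb E[\sigma^j_s\,\tilde y_{t,s}]\ge-1/8$ for each coordinate $s$.

Condition on the learner's random seed and on all signs except $\sigma^j_s$. Then $\tilde y_t$ is a function of the observations. Let $P_+$ and $P_-$ be their laws under the two values of $\sigma^j_s$. Given the past, the two laws of the next observation agree outside period $j$. Within period $j$, they are translates of each other by at most $2\epsilon$.

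The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Two such translates therefore have Hellinger affinity at least $1-2\pi^2\epsilon^2$. Integrating out the observations from last to first, the affinity of $P_+$ and $P_-$ is at least
$$(1-2\pi^2\epsilon^2)^\tau\ge1-2\pi^2\epsilon^2\tau.$$
Their total variation distance is thus at most $2\pi\epsilon\sqrt\tau=1/16$. Since $\tilde y_{t,s}\in[-2,2]$, the conditional expectation of $\sigma^j_s\,\tilde y_{t,s}$ is
$$\tfrac12\big(\mathbb E_{P_+}\tilde y_{t,s}-\mathbb E_{P_-}\tilde y_{t,s}\big)\ge-\tfrac18.\qquad\blacksquare$$
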